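# Adversarial Values Cost a Factor of Two in Critical Auctions with Low Regret Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who repeatedly sells to a mean-based learning buyer through a *critical* mechanism, that is, a monotone, individually rational auction in which overbidding is dominated. The optimal such mechanisms for i.i.d. values collect their revenue at particular times, and can fail badly if the same values arrive in another order. We ask how much of this loss is unavoidable.

We show that the answer is exactly a factor of two. Any guarantee of the form "revenue $r(v)$ per occurrence of value $v$" that is attainable for i.i.d. values can be halved and then attained against an adaptive adversary. No larger fraction is possible, even if the buyer's value changes only once. When the benchmark is the welfare and values lie in $[1,H]$, the factor of two disappears: the optimal prior-free ratio is $(1+o(1))\ln\ln H/\ln H$. This improves the $\Omega(1/\log H)$ guarantee of Deng, Schneider and Sivan [2019] and matches the i.i.d. optimum, including the leading constant. Pay-your-bid auctions, which are optimal for i.i.d. values, cannot beat $O(1/\log H)$.

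## 1 Introduction

A buyer who chooses bids by their past performance reacts slowly when an auction changes. Braverman et al. [2018] show that a seller can profit from this lag even in familiar auction formats. For i.i.d. values, the optimal critical mechanism is a first-price auction with a falling reserve. A high-value buyer learns to bid high early on, and keeps doing so after lower bids have started to win.

This mechanism depends on each value being spread evenly over time. Low values earn the seller nothing at the start, and high values earn less at the end. Deng et al. [2019] introduce the *prior-free* version of the problem, in which an adversary picks the values. For values in $[1,H]$, their critical mechanisms earn an $\Omega(\log\log H/\log H)$ fraction of the welfare from an unknown distribution, but only an $\Omega(1/\log H)$ fraction from an adversary. The latter mechanism repeats one truthful auction, so it gains nothing from the buyer being a learner.

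Behind this gap lies a question that does not involve the welfare. Suppose a critical mechanism earns an average of $r(v)$ from the rounds with value $v$ whenever values are i.i.d. *What fraction of $\sum_t r(v_t)$ can a critical mechanism guarantee on every sequence?* We answer this question for the deterministic, non-adaptive sellers of Deng et al. [2019].

**A reduction that loses a factor of two:** The seller can always guarantee $\frac12\sum_t r(v_t)-\varepsilon T$ (Theorem 8). The constant $\frac12$ is optimal, already for sequences with a single change of value (Theorem 10).

**The optimal approximation to the welfare:** The seller can guarantee a $(1-o(1))\ln\ln H/\ln H$ fraction of the welfare on every sequence, and cannot do asymptotically better even for i.i.d. values (Theorem 9).

**A barrier for pay-your-bid auctions:** Auctions in which a winner pays her bid guarantee only an $O(1/\log H)$ fraction of the welfare (Theorem 12). Within that format, adversarial values cost an unbounded factor.

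Our positive results also cover a second kind of buyer. In the definition of Deng et al. [2019], the buyer scores a bid on all past rounds. A buyer who runs a separate learner for each value, and so has low regret on every sequence, need not satisfy this definition when values are adversarial. Our mechanisms work against both.

### 1.1 Related Work

Mean-based buyers, critical mechanisms, and the characterization of their i.i.d. revenue (our Lemma 3) are due to Braverman et al. [2018]. So is the $O(\log\log H/\log H)$ limit on the welfare ratio. The idea of staggering options that are first cheap and later expensive comes from their non-critical mechanism and its prior-free successors in Deng et al. [2019]. Cai et al. [2023] use options that pass through a rising sequence of prices to sell to several i.i.d. buyers. These staggered mechanisms are not critical. We apply staggering to thin slices of the item, on nested time scales, so that it needs no overbidding.

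Our lower bound is related to uncertainty about the horizon, which Guruganesh et al. [2024] show can erase the advantage of dynamic contracts over static ones. Hartline et al. [2020] relate prior-free and prior-independent design when the benchmark may be any function of the input. Our benchmarks are sums over rounds, so they ignore the order of the values. On the buyer's side, Zhao [2026] and Cai et al. [2026] study learning algorithms that resist manipulation.

## 2 Model and Preliminaries

One item is for sale in each of $T$ rounds. The buyer's value $v_t$ lies in a finite set $\mathcal V\subseteq[1,H]$ that contains $1$. Values are either i.i.d. or chosen by an adaptive adversary. The welfare is $\mathsf{Val}=\sum_t v_t$.

### 2.1 Mechanism format

A mechanism has a finite bid set $\mathcal B\subseteq[0,H]$ that contains $\mathcal V\cup\{0\}$ and does not depend on $T$. In round $t$, bid $b$ wins with probability $a_t(b)$ and pays $p_t(b)$ in expectation. These functions are fixed deterministically in advance. The mechanism is *critical* if every round satisfies:

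- *Individual rationality:* $0\le p_t(b)\le b\,a_t(b)$.
- *Monotonicity:* $a_t$ and $p_t$ are nondecreasing.
- *Overbidding is dominated:* $v\,a_t(v)-p_t(v)\ge v\,a_t(b)-p_t(b)$ for $b>v$.

To make the last inequality strict, mix in the rule $a(b)=b/H$, $p(b)=b^2/(2H)$ with weight $1/T$. This changes cumulative utilities by $O(H)$ and affects none of our arguments. Limits in $T$ are taken with $\mathcal V$ and $\mathcal B$ fixed.

### 2.2 No-regret learner

The *score* of bid $b$ for value $v$ in round $t$ is
$$\sigma_{b,t}(v)=\sum_{s<t}\omega_s(v)\,\big(v\,a_s(b)-p_s(b)\big).$$
A *pooled* buyer uses $\omega_s(v)=1$, as in Deng et al. [2019]. A *per-value* buyer uses $\omega_s(v)=\mathbf 1[v_s=v]$.

**Definition 1.** *A buyer of either kind is* mean-based *if, for some $\gamma=o(1)$, every bid whose score for $v_t$ trails the best score by more than $\gamma T$ is played with probability at most $\gamma$, conditional on the history and on $v_t$.*

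Our positive results hold for all mean-based buyers. For negative results, call a mean-based buyer *careful* if she never overbids and, on every prefix of a constant sequence $v,v,\dots$, has expected regret $o(T)$ against every fixed bid $w\le v$. An example of either kind is multiplicative weights, which plays $b\le v_t$ with probability proportional to $\exp(\sigma_{b,t}(v_t)/\sqrt T)$.

### 2.3 Revenue targets

**Definition 2.** *A target $r:\mathcal V\to\mathbb R_{\ge0}$ is* stochastically attainable *if, for every $\varepsilon>0$, some critical mechanism earns expected revenue at least*
$$\mathbb E\sum_t r(v_t)-\varepsilon T-o(T)$$
*from every mean-based buyer, under every i.i.d. distribution on $\mathcal V$. It is* adversarially attainable *if the same holds under every adaptive adversary.*

For nondecreasing $x:\mathcal V\to[0,1]$, define
$$r_x(v)=\min_{w\in\mathcal V,\ w\le v}\big[\,v\,(x(v)-x(w))+w\,x(w)\,\big].$$

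**Lemma 3** (after Braverman et al. [2018])**.** *A target $r$ is stochastically attainable if and only if $r\le r_x$ for some nondecreasing $x:\mathcal V\to[0,1]$.*

Appendix A proves the lemma in this form.

We write
$$A_b(\tau)=\frac1T\sum_{t\le\tau T}a_t(b),\qquad P_b(\tau)=\frac1T\sum_{t\le \tau T}p_t(b),\qquad \Delta(b,b';\tau)=A_{b'}(\tau)-A_b(\tau).$$
Then $P_b(\tau)\le bA_b(\tau)\le b\tau$. For $b\le b'$, the gap $\Delta(b,b';\tau)$ is nonnegative and nondecreasing in $\tau$.

Consider a careful buyer whose value is $v$ in each of the first $\tau T$ rounds. Let $X(v,\tau)$ and $\mathsf{Rev}(v,\tau)$ be her expected total allocation and payment in these rounds, divided by $T$. Low regret against a bid $w\le v$ and the absence of overbidding give
$$\mathsf{Rev}(v,\tau)\le v\big(X(v,\tau)-A_w(\tau)\big)+P_w(\tau)+o(1),\qquad X(v,\tau)\le A_v(\tau).\tag{1}$$

## 3 Ladder Mechanisms

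In this section we cut the item into slices of allocation probability. Each slice is sold at nearly the buyer's full value, over a limited range of values.

### 3.1 Warm-up: One slice and two values

Consider two values $q<q'$, and ignore individual rationality for the moment. Divide time into $N$ blocks of $N$ epochs each. In every epoch, admit one new bid, slightly lower than the last. All these bids are just below $(1-\eta)q$. Table 1 gives their prices.

| Status of the bid | Receives the slice | Unit price |
|---|---|---|
| Not yet admitted | no | $0$ |
| Admitted in the current block | yes | $(1-\eta)q$ |
| Admitted in an earlier block | yes | $(1-\eta)q'$ |

Table 1: One slice with two price levels

**High valuation.** The oldest bid gains at least $\eta$ in every round with value $q'$. A bid admitted in the current block has score at most $q'T/N$. After $O(q'T/(\eta N))$ rounds with value $q'$, wherever they fall, the buyer avoids the cheap bids and the losing bids. She therefore pays $(1-\eta)q'$.

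**Low valuation.** Within a block, the first bid admitted in that block gains at least $\eta$ in every round with value $q$. It soon leads all losing bids, so the buyer pays at least $(1-\eta)q$.

Overbidding is dominated here, but a bid below $q$ is charged nearly $q'$ per unit. This becomes individually rational if the same bid also receives enough allocation at low prices.

### 3.2 The general construction

**Definition 4.** *A* ladder $\mathcal L$ *is a list of slices $(\delta_j,f_j,c_j)$, $1\le j\le J$, with sizes $\delta_j>0$, floors $f_j\in[1,H]$ and caps $c_j$, such that $\sum_j\delta_j\le1$, $\ f_1\le c_1\le f_2\le\dots\le f_J\le c_J$, and*
$$\sum_{i\le j}\delta_ic_i\le f_j\sum_{i\le j}\delta_i\quad\text{for every }j.\tag{2}$$
*Its target is $r_{\mathcal L}(v)=\sum_{j:f_j\le v}\delta_j\min(v,c_j)$.*

Fix a ladder. Choose $\eta\in(0,1/8]$ small enough that $(1-2\eta)f_i>(1-\eta)f_j$ whenever $f_i>f_j$.

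**Levels.** For each slice, take an increasing list from $f_j$ to $c_j$ with consecutive ratios at most $1+\eta$. The list has one entry if $f_j=c_j$. Concatenate the lists into $q_1\le\dots\le q_n$. Each index $k$ is a *level* and belongs to one slice.

**Blocks.** Let $\delta=\min_j\delta_j$, $m=\max(n,|\mathcal V|)$ and $N=\lceil 3H^2m/(\eta^2\delta)\rceil$. We may assume that $N^n$ divides $T$, by giving up fewer than $N^n$ final rounds. Divide time into equal epochs $e=0,\dots,N^n-1$. For $0\le k\le n$, a *$k$-block* consists of the epochs with a given value of $\lfloor e/N^k\rfloor$. It has $d_k=TN^{k-n}$ rounds.

**Allocation and payment.** The reserve of slice $j$ in epoch $e$ is
$$\theta_j(e)=f_j\,(1-\eta-\eta e/N^n).$$
Let $e_j(b)$ be the first epoch with $\theta_j(e)\le b$, or $\infty$ if there is none. In epoch $e$, a bid $b$ receives and pays for the following components.

- If $b\ge1/2$, it receives a *base* allocation $4\eta$ at unit price $1/2$.
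- For each $j$ with $e_j(b)\le e$, it receives $(1-4\eta)\delta_j$ at unit price $(1-\eta)q_k$. Here $k$ is the lowest level of slice $j$ for which $e$ and $e_j(b)$ share a $k$-block. If there is no such level, $k$ is the top level of slice $j$.

The bid set consists of $0$, $1/2$, the values in $\mathcal V$, and all the reserves.

**Lemma 5.** *This mechanism is critical.*

Consider a round $t$ with $v_t=v\ge f_1$, and let $k$ be the last level with $q_k\le v$. Let $W$ be the sum of $\omega_s(v)$ over the earlier rounds $s$ of the current $k$-block. Call the round *settled* if $W\ge 2Hd_{k-1}/(\eta\delta)$.

**Lemma 6.** *In a settled round, every bid $b$ with $p_t(b)<(1-6\eta)\,r_{\mathcal L}(v_t)$ trails the best score by at least $Hd_0/2$.*

Both lemmas are proved in Appendix B. Since $d_0=\Omega(T)$, a mean-based buyer pays at least $(1-6\eta)r_{\mathcal L}(v_t)$ in a settled round with probability at least $1-|\mathcal B|\gamma$, once $T$ is large. Rounds with $v_t<f_1$ have target zero, so it remains to count the other unsettled rounds.

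For a per-value buyer, a value with level $k$ causes at most $3Hd_{k-1}/(\eta\delta)$ unsettled rounds in each $k$-block. This is at most $3HT/(\eta\delta N)$ in total. For a pooled buyer, the same bound holds for all values with level $k$ together. In both cases, every sequence has at most $3HmT/(\eta\delta N)\le\eta T/H$ unsettled rounds.

As $r_{\mathcal L}\le H$, the expected revenue falls short of $\mathbb E\sum_t r_{\mathcal L}(v_t)$ by at most
$$6\eta HT+\eta T+|\mathcal B|\gamma HT.$$
Taking $\eta$ small proves the following.

**Theorem 7.** *For every ladder $\mathcal L$, the target $r_{\mathcal L}$ is adversarially attainable.*

Against pooled buyers we can take $m=n$, and the allocation and payment rules then do not depend on $\mathcal V$.

### 3.3 Extracting half of any stochastic target

**Theorem 8.** *If $r$ is stochastically attainable, then $r/2$ is adversarially attainable.*

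*Proof.* By Lemma 3 we may assume that $r=r_x$, and that $r$ is not identically zero. We construct a ladder with $r_{\mathcal L}\ge r/2$.

Set $R_0=x_0=0$. For $j=1,2,\dots$, let $f_j$ be the smallest $v\in\mathcal V$ with $r(v)>R_{j-1}$, and set $x_j=x(f_j)$ and $R_j=f_jx_j$. For $v\le f_j$ we have $r(v)\le v\,x(v)\le R_j$. Hence both $f_j$ and $R_j$ increase strictly, and the process ends at some index $J$. Set $x_{J+1}=1$.

In the definition of $r_x$, take $w=f_{j-1}$, or $w=v$ if $j=1$. This gives
$$r(v)\le R_{j-1}+v\,(x(v)-x_{j-1})\qquad\text{for }v\ge f_j.\tag{3}$$
At $v=f_j$ this shows $x_j>x_{j-1}$. Define
$$2\delta_j=\min\Big\{x_{j+1}-x_{j-1},\ \frac{R_j-R_{j-1}}{f_j}\Big\},\qquad c_j=\frac{R_j-R_{j-1}}{2\delta_j}.$$

We check that this is a ladder. The sizes are positive, and their sum is at most $(x_{J+1}+x_J)/2\le1$. Clearly $c_j\ge f_j$. If $c_j>f_j$ and $j<J$, then $2\delta_j=x_{j+1}-x_{j-1}$, and (3) gives
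$$R_j<r(f_{j+1})\le R_{j-1}+2\delta_jf_{j+1}.$$
So $c_j\le f_{j+1}$ for every $j<J$. Both terms in the minimum are at least $x_j-x_{j-1}$. Therefore
$$\sum_{i\le j}\delta_ic_i=\frac{f_jx_j}2\le f_j\sum_{i\le j}\delta_i,$$
which is (2).

If $v<f_1$, then $r(v)=0$. Otherwise let $j$ be the last index with $f_j\le v$. Then $r(v)\le R_j$, $x(v)\le x_{j+1}$, and
$$2r_{\mathcal L}(v)=\min\{R_j,\ R_{j-1}+2\delta_jv\}.$$
If $c_j=f_j$, the minimum equals $R_j$. If not, its second term is at least $r(v)$ by (3). Thus $2r_{\mathcal L}\ge r$, and Theorem 7 applies. $\square$

### 3.4 Extracting the optimal fraction of the welfare

For the welfare, a direct choice of ladder avoids the factor of two. In this subsection, $o(1)$ refers to $H\to\infty$.

**Theorem 9.** *For every finite $\mathcal V\subseteq[1,H]$, some critical mechanism earns expected revenue at least*
$$(1-o(1))\frac{\ln\ln H}{\ln H}\,\mathbb E[\mathsf{Val}]-o(T)$$
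*from every mean-based buyer with adversarial values. If $\mathcal V$ contains the powers of two in $[1,H]$, no critical mechanism guarantees a ratio above $(1+o(1))\ln\ln H/\ln H$, even for i.i.d. values.*

*Proof.* Let $L=\ln H$, $\beta=1/\ln L$ and $\lambda=L/(\ln L)^3$, with $H$ large. Let $J$ be the least integer with $2\lambda^J\ge H$, and let $\delta=(1-\beta)/J$. Then $\delta=(1+o(1))\ln L/L$ and $\delta\lambda\le\beta/2$.

Take the slice $(\beta,1,1)$, followed by $(\delta,2\lambda^{j-1},2\lambda^j)$ for $1\le j\le J$. Condition (2) holds with equality at the first slice. At the slice with floor $f=2\lambda^{j-1}\ge2$, its left side is at most
$$\beta+(j-1)\delta f+\delta\lambda f\le f\,\big(\beta+(j-1)\delta\big).$$
So this is a ladder. For $v<2$ we have $r_{\mathcal L}(v)=\beta\ge\delta v$. Every $v\in[2,H]$ lies between the floor and the cap of a slice of size $\delta$, so again $r_{\mathcal L}(v)\ge\delta v$. Apply Theorem 7 with $\varepsilon=\delta/L$, and use $\mathsf{Val}\ge T$.

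For the converse, suppose $\rho v\le r_x(v)$ on $\mathcal V$, and let $s=\lceil\log_2L\rceil$. Taking $v=2^{is}$ and $w=2^{(i-1)s}$ gives
$$\rho\le x(2^{is})-x(2^{(i-1)s})+1/L.$$
Averaging over $1\le i\le\lfloor(\log_2H)/s\rfloor$ yields $\rho\le(1+o(1))\ln L/L$. Lemma 3 completes the proof. $\square$

## 4 Limits of Critical Mechanisms

### 4.1 One change of value costs a factor of two

A *one-shock* sequence has the form $v,\dots,v,1,\dots,1$.

**Theorem 10.** *For every $c\in(1/2,1]$, there are a value set $\mathcal V$ and a stochastically attainable target $r$ with the following property. For every critical mechanism and every careful buyer, there are arbitrarily large $T$ and one-shock sequences on which the expected revenue is less than $c\sum_t r(v_t)-T$.*

The seller has one unit of allocation to distribute among the gaps between successive bids. With i.i.d. values, a buyer can drift down through many gaps and generate revenue from each. If revenue is required on every prefix, then at most time scales there is a value that stays in one gap. That gap must meet this value's target alone, while other values still need the gaps on either side.

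**The instance.** Fix an integer $k\ge5$, and let
$$Q=k^2,\qquad G=k^{6k^2},\qquad \mu=\frac{1-1/k}{kG}.$$
The set $\mathcal V$ consists of $1$ and $G$ groups of values, built in increasing order. Given the largest value $\ell_0$ so far, let $S=3k^{Q+1}\ell_0/\mu$. The next group is shown in Table 2.

| Values | Definition | Range | Lower bound on $r(v)/v$ |
|---|---|---|---|
| Low | $\ell_s=k^{2s}S$ | $1\le s\le k$ | $s\mu$ |
| Middle | $y_j=k^{5j}\ell_k$ | $1\le j\le Q+1$ | $k\mu$ |
| High | $h_s=\ell_s/\mu$ | $1\le s\le k$ | $(k-s)\mu$ |

Table 2: One group of values

Since $y_{Q+1}/\ell_1=k^{5k^2+2k+3}\le G/k$, we have
$$k\mu\,y_{Q+1}\le\ell_1/k.\tag{4}$$
In particular, the rows of the table are in increasing order. Write $\ell_{k+1}=h_k$ for the top of the group.

Let $x(1)=1/k$, let $x$ rise by $\mu$ at each low value of each group, and let it stay constant elsewhere. Its final value is $1/k+Gk\mu=1$. By Lemma 3, the target $r=r_x$ is stochastically attainable.

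**Lemma 11.** *The lower bounds in Table 2 hold.*

*Proof.* Let $v$ be low or middle. If $w\le\ell_0$, the term $v(x(v)-x(w))$ gives the bound. If $w\ge\ell_1$, then $w\,x(w)\ge\ell_1/k\ge k\mu v$ by (4).

Now let $v=h_s$. If $w\le\ell_s$, then $x(v)-x(w)\ge(k-s)\mu$. If $w>\ell_s$, then $w\ge k^2\ell_s$, so $w\,x(w)\ge k\ell_s=k\mu v$. $\square$

*Proof of Theorem 10.* Suppose a mechanism earns at least $c\sum_tr(v_t)-T$ from a careful buyer on all one-shock sequences, for all large $T$. Take a large multiple $T$ of $k^{Q+1}$, and let $\tau_j=k^{-j}$ for $1\le j\le Q+1$.

A buyer with value $1$ pays at most $1$ per round. Hence $\mathsf{Rev}(v,\tau_j)\ge c\,\tau_jr(v)-2$. Every value $v$ in a group satisfies $\mu\tau_jv\ge3$. So (1) implies, for every bid $w\le v$,
$$P_w(\tau_j)\le\mu\tau_jv\quad\Longrightarrow\quad X(v,\tau_j)-A_w(\tau_j)\ge\Big(c\,\frac{r(v)}v-2\mu\Big)\tau_j.\tag{5}$$

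**Choosing a group.** For a group, let $M(\tau)=\Delta(\ell_0,\ell_{k+1};\tau)$ and $u_j=M(\tau_j)/(k\mu\tau_j)$. The sum of $M(\tau)$ over all groups is at most $\tau$. Some group therefore satisfies
$$\sum_{j=1}^{Q+1}u_j\le\frac{Q+1}{1-1/k}\le2k^2.\tag{6}$$
Fix this group.

**Choosing time scales.** Let $E_j=\mu\tau_jy_j$, so that $E_{j+1}=k^4E_j$. Let $s(j)$ be the largest $s\in\{0,\dots,k\}$ with $P_{\ell_s}(\tau_j)\le E_j$. The index $0$ qualifies because $\ell_0\le\mu S$.

As $j$ grows, $\tau_j$ decreases and $E_j$ increases, so $s(j)$ is nondecreasing. Thus at least $Q-k$ indices $j\le Q$ satisfy $s(j)=s(j+1)$. Fix one of them, and write $s=s(j)$. We bound the allocation in three consecutive ranges of bids.

**The lower range.** If $s\ge1$, apply (5) with $v=\ell_s$ and $w=\ell_0$. Since $X(v,\tau)\le A_v(\tau)$,
$$\Delta(\ell_0,\ell_s;\tau_j)\ge(cs-2)\,\mu\tau_j.\tag{7}$$
For $s=0$ this is trivial.

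**The upper range.** If $s<k$, apply (5) with $v=h_{s+1}$ and $w=\ell_{s+1}=\mu v$. This gives
$$\Delta(\ell_{s+1},\ell_{k+1};\tau_j)\ge\big(c(k-s-1)-2\big)\mu\tau_j.\tag{8}$$
For $s=k$ this is trivial.

**The middle range.** Consider the constant value $y_j$, a round $t\in(\tau_{j+1}T,\tau_jT]$, and a bid $b$ with $\ell_{s+1}\le b\le y_j$. Such a bid exists only if $s<k$. Since $s(j)=s(j+1)=s$,
$$\begin{aligned}\frac{\sigma_{\ell_s,t}(y_j)-\sigma_{b,t}(y_j)}T&\ge P_{\ell_{s+1}}(\tau_{j+1})-P_{\ell_s}(\tau_j)-y_jM(\tau_j)\\&\ge(k^4-1-ku_j)E_j\ \ge\ E_j.\end{aligned}$$
The last step uses (6). In these rounds the buyer therefore bids below $\ell_{s+1}$ with probability $1-o(1)$. In earlier rounds she bids below $\ell_{k+1}$. It follows that
$$X(y_j,\tau_j)\le A_{\ell_{s+1}}(\tau_j)+M(\tau_{j+1})+o(1).$$
Applying (5) with $v=y_j$ and $w=\ell_s$ gives
$$\Delta(\ell_s,\ell_{s+1};\tau_j)+M(\tau_{j+1})\ge(ck-2)\,\mu\tau_j-o(1).\tag{9}$$

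Add (7), (8) and (9), and divide by $k\mu\tau_j$. For large $T$ we obtain
$$u_j+u_{j+1}/k\ge2c-8/k.$$
Summing over $Q-k$ such indices $j$ and using (6),
$$(k^2-k)\Big(2c-\frac8k\Big)\le\frac{1+1/k}{1-1/k}\,(k^2+1).$$
Since $c>1/2$, this is false when $k$ is large enough. $\square$

### 4.2 Pay-your-bid auctions

A critical mechanism is *pay-your-bid* if $p_t(b)=b\,a_t(b)$, where the allocation may be fractional. Such mechanisms attain every stochastically attainable target (Appendix A). Against an adversary, they do no better than a repeated truthful auction, up to a constant factor.

**Theorem 12.** *Let $\mathcal V=\{1,2,4,\dots,H\}$. If a pay-your-bid mechanism earns expected revenue at least $\rho\,\mathsf{Val}-T$ from a careful pooled buyer on every sequence, for all large $T$, then $\rho=O(1/\log H)$.*

The proof is in Appendix C.

## 5 Conclusion

For critical mechanisms, passing from i.i.d. to adversarial values costs exactly a factor of two for the worst revenue target. For the welfare it costs asymptotically nothing.

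Two questions remain. First, our mechanism uses a number of bids exponential in the number of price levels, so its guarantee requires a long horizon. We do not know whether this is necessary against per-value buyers. Second, Theorem 8 lets a seller who knows the histogram of the values earn half of the optimal i.i.d. revenue under any ordering. Theorem 10 uses several histograms, so the best constant for a known histogram may be larger.

# Appendix

## A Proof of Lemma 3

Suppose $r$ is stochastically attainable. Run the mechanism for a given $\varepsilon$ against a careful buyer with constant value $v$, and set $x(w)=A_w(1)$. By (1) and $P_w(1)\le w\,x(w)$, we have $r(v)\le r_x(v)+\varepsilon+o(1)$ for every $v$. Take a limit point of $x$ as $T\to\infty$ and then as $\varepsilon\to0$.

For the converse we use the falling-reserve auction of Braverman et al. [2018]. Choose $\eta>0$ small enough that $(1-\eta)w>v$ for all $w>v$ in $\mathcal V$. Let $\mathcal B=\{0\}\cup\mathcal V\cup(1-\eta)\mathcal V$. At time $\tau=t/T$, a bid $b$ wins and pays $b$ if some $w\in\mathcal V$ has $(1-\eta)w\le b$ and $\tau>1-x(w)$. Otherwise it receives and pays nothing. This mechanism is critical.

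Fix $v$. If $b$ starts to win at time $\tau_b$, its pooled score divided by $T$ is $(v-b)(\tau-\tau_b)_+$, up to $o(1)$. Let $U(\tau)$ be the maximum of these functions. Then $U(\tau)=0$ for $\tau\le1-x(v)$, and $U(\tau)>0$ afterwards. Winning bids have distinct slopes. So at all but finitely many later times, the leader is unique and pays $v-U'(\tau)$.

The average revenue from value $v$ is therefore, up to $o(1)$, at least
$$v\,x(v)-U(1)=v\,x(v)-\max_{w\le v}\big(v-(1-\eta)w\big)x(w)\ge r_x(v)-\eta H.$$
For i.i.d. values, Hoeffding's inequality shows that with high probability all per-value scores for $v$ are within $o(T)$ of $\Pr[v_t=v]$ times the pooled scores. The same conclusion thus holds for per-value buyers. $\square$

## B Appendix for Ladder Mechanisms

### B.1 Proof of Lemma 5

Let $b<b'$, so that $e_j(b')\le e_j(b)$. Any component that $b$ receives, $b'$ receives too. Suppose $e\ge e_j(b)$. If $e$ shares a $k$-block with $e_j(b')$, then it also shares one with $e_j(b)$. So $b'$ pays at least the unit price that $b$ pays. This proves monotonicity.

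Now let the buyer's value be $b$. A component received only by $b'$ has reserve above $b$, where the reserve of the base is $1/2$. Its unit price is at least its reserve. The shared components cost at least as much under $b'$. So overbidding is dominated.

Individual rationality is clear for a bid that receives no slice. Otherwise let $j$ be the last slice that $b$ receives. Then $b\ge(1-2\eta)f_j\ge1/2$, and $b$ receives the base and slices $1,\dots,j$. With $\alpha=\sum_{i\le j}\delta_i$, its allocation is $a=4\eta+(1-4\eta)\alpha\le1$. By (2), its payment is at most
$$2\eta+(1-4\eta)f_j\alpha\le f_j(a-2\eta)\le(1-2\eta)f_j\,a\le b\,a.\qquad\square$$

### B.2 Proof of Lemma 6

Let $j$ be the slice containing level $k$. Then $c_i\le v$ for $i<j$, $\ f_i>v$ for $i>j$, and $q_k\ge(1-\eta)\min(v,c_j)$. Let $e'$ be the first epoch of the current $k$-block, and $e''$ the first epoch of the current $(k-1)$-block. Since $W>d_{k-1}$, we have $e'<e''$.

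Suppose $e_j(b)<e''$. Then $e_i(b)<e''$ for every $i\le j$. None of these epochs shares a $k'$-block with the current epoch for any $k'<k$. So $b$ pays the top level on each slice $i<j$, and at least level $k$ on slice $j$. Its payment is at least
$$(1-4\eta)(1-\eta)^2r_{\mathcal L}(v)\ge(1-6\eta)r_{\mathcal L}(v).$$

A bid $b$ as in the lemma therefore has $e_j(b)\ge e''$. In particular, $b$ is below $b^*=\theta_j(e')$. We compare their scores component by component.

- *The base.* The bid $b^*$ always receives it, at a price below $v$. So the base cannot favor $b$.
- *Slices $i>j$.* Here $f_i>v\ge f_j$. By the choice of $\eta$, neither bid ever receives these slices.
- *Slice $j$.* The bid $b^*$ has received it exactly since epoch $e'$, always at level at most $k$. Its utility per unit is at least $v-(1-\eta)q_k\ge\eta$, which contributes at least $(1-4\eta)\delta_j\eta W$ to its score. The bid $b$ has received the slice in at most $d_{k-1}$ rounds, which contributes at most $(1-4\eta)\delta_jHd_{k-1}$.
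- *Slices $i<j$.* All unit prices are at most $c_i\le v$, and $b^*$ receives the slice whenever $b$ does. So $b$ can gain on $b^*$ only in rounds where $b$ receives the slice below its top level. These rounds lie in the $(k-1)$-block containing $e_i(b)$. The total gain is at most $(1-4\eta)\delta_iHd_{k-1}$.

These bounds hold for both kinds of buyer, since $0\le\omega_s(v)\le1$. Adding them,
$$\sigma_{b^*,t}(v)-\sigma_{b,t}(v)\ge(1-4\eta)\big(\delta\eta W-Hd_{k-1}\big)\ge Hd_0/2.\qquad\square$$

## C Proof of Theorem 12

After discarding at most three values, we may assume that $H=2^L$ with $L=4n$ large. We may also assume $\rho\ge1/L$. Take a large multiple $T$ of $2^{n+1}$, and set $A_b=A_H$ for $b>H$.

Let $v\ge2^{2n}$ be a value, and let $\tau\in\{1,1/2,\dots,2^{-n}\}$. Consider the sequence that equals $v$ in the window $(\tau T/2,\tau T]$ and $1$ elsewhere. The revenue from the window, divided by $T$, is at least
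$$\rho v\tau/2-2\ge\rho v\tau/4.\tag{10}$$
It is also at most $vA_v(\tau)$. Hence $A_v(\tau)\ge\tau/(4L)$.

Draw $w$ uniformly from $\{2^{2n},2^{2n+1},\dots,2^{3n-1}\}$ and, independently, $\tau$ uniformly from $\{1,1/2,\dots,2^{-(n-1)}\}$. Telescoping over $\tau$ and over $w$ respectively gives
$$\mathbb E\log_2\frac{A_w(\tau)}{A_w(\tau/2)}\le\frac{n+\log_2(4L)}n<2,$$
$$\mathbb E\sum_{s\ge1}2^{-s/2}\frac{\Delta(w,2^sw;\tau)}\tau\le\sum_{s\ge1}2^{-s/2}\frac sn\le\frac9n.$$
By Markov's inequality, some pair $(w,\tau)$ satisfies, with $A=A_w(\tau)$,
$$A_w(\tau/2)\ge A/16\qquad\text{and}\qquad\Delta(w,2^sw;\tau)\le72\cdot2^{s/2}\,\tau/L\quad\text{for all }s\ge1.$$

Let $v$ be the power of two in $[4LAw/\tau,\ 8LAw/\tau)$. Then $w\le v\le 8Lw\le H$. Consider a round $t$ in the window and a bid $b\in(2^{s-1}w,2^sw]$. The pay-your-bid rule gives
$$\begin{aligned}\frac{\sigma_{w,t}(v)-\sigma_{b,t}(v)}T&\ge(b-w)A_w(\tau/2)-v\,\Delta(w,2^sw;\tau)\\&\ge wA\Big(\frac{2^{s-1}-1}{16}-576\cdot2^{s/2}\Big).\end{aligned}$$
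This is at least $wA$ whenever $s$ exceeds an absolute constant $s_0$. Moreover, $wA\ge w\tau/(4L)$ is bounded below independently of $T$. So in each round of the window, the buyer bids at most $2^{s_0}w$ with probability $1-o(1)$.

The revenue from the window, divided by $T$, is therefore at most
$$2^{s_0}w\big(A+72\cdot2^{s_0/2}\tau/L\big)+o(1)=O(wA)=O(v\tau/L).$$
Comparing with (10) gives $\rho=O(1/L)$. $\square$
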